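\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkd}{blkd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{^{\top}}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Worst-Case Iteration Complexity of Stationary Transformed Primal-Dual Updates in Sensitivity-Based Distributed Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity-based distributed programming (SBDP) can be made to converge under strong coupling if each agent multiplies the step proposed by its subproblem by a matrix. The method SBDP+ uses one particular matrix. We ask how much any other choice can gain. Consider strongly convex quadratic programs with equality constraints, where $\kappa>1$ bounds the condition number of the Hessian and $\chi>1$ the squared condition number of the constraint matrix. For each accuracy $\epsilon$, we construct such a problem on which every stationary transformation that is continuous at the solution needs more than $\frac12(\kappa-1)\chi\ln(1/\epsilon)$ iterations to guarantee an error reduction by the factor $\epsilon$. The matrices may be agent-dependent, nonsymmetric, arbitrarily large, and tuned to this problem. The problem satisfies the assumptions of SBDP+; it is large and densely coupled, and its size depends on $\epsilon$. With suitable step sizes, SBDP+ needs at most $(\kappa(\chi+1)+o(1))\ln(1/\epsilon)$ iterations as $\epsilon\to0$. Its worst-case count is thus asymptotically optimal in this class up to a factor that tends to two as $\kappa,\chi\to\infty$. An augmented Lagrangian term, which lies outside the class, lowers the coefficient to $\kappa+\chi$.
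\end{abstract}

\section{Introduction}

In distributed optimization, every iteration costs at least one exchange of messages, whereas an agent can manipulate its own step almost for free. It is therefore useful to know how many iterations can be saved by local processing alone, with the subproblems and the messages left as they are.

Sensitivity-based distributed programming (SBDP) \cite{Scheu,Pierer} gives this question a precise form. Each agent solves a small subproblem in which the effect on its neighbors is represented by a gradient. Taking the resulting step can lead to divergence. Pierer von Esch, V\"olz, and Graichen \cite{SBDPplus} repair this by multiplying each agent's primal-dual step by a local matrix, and they prove local linear convergence of the resulting method, SBDP+. On a quadratic program (QP) with equality constraints, their matrix cancels the local solve, and SBDP+ becomes the gradient method of Arrow and Hurwicz \cite{Arrow}. The known step-size conditions for that method \cite{Alghunaim} give an iteration count of order $\kappa\chi$ per digit of accuracy, where $\kappa$ is the condition number of the Hessian and $\chi$ the squared condition number of the constraint matrix. Since SBDP+ tunes only two scalars, one might expect a full matrix per agent to do much better.

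Existing lower bounds do not rule this out. For first-order methods with affine constraints, the bound is of order $\sqrt{\kappa\chi}$ \cite{Salim}, and there are network-dependent counterparts for decentralized problems \cite{Yarmoshik,Yarmoshik2}. These bounds are attained by methods with memory, so the underlying oracle models cannot yield more. For stationary one-step methods, Arjevani, Shalev-Shwartz, and Shamir \cite{Arjevani} obtain the order $\kappa$ on unconstrained problems, even for diagonal gains that depend on the problem. Lee, Cho, and Yun \cite{Lee} determine the complexity of simultaneous gradient descent-ascent on strongly convex, strongly concave problems, for two scalar step sizes. The last two results rest on eigenvalue computations for small examples. We are not aware of a bound of order $\kappa\chi$ that allows each agent its own matrix, mixing primal and dual directions.

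This paper proves such a bound. Let $q^*(\epsilon)$ be the number of iterations needed to guarantee an error reduction by the factor $\epsilon$, for the worst equality-constrained QP with parameters $\kappa,\chi>1$ and the best transformation for that QP. The transformations are required only to be stationary and continuous at the solution. We show that
\begin{equation}\label{eq:main}
\frac{q^*(\epsilon)}{\ln(1/\epsilon)}>\frac{(\kappa-1)\chi}{2}\quad\text{for all }\epsilon\in(0,1),
\qquad
\limsup_{\epsilon\to0}\frac{q^*(\epsilon)}{\ln(1/\epsilon)}\le\kappa(\chi+1),
\end{equation}
and that SBDP+ achieves the second bound. The lower bound is the main contribution. For the upper bound, we sharpen the constant in a known order.

The proof has two parts. First, we construct QPs on which any faster transformation has an overshoot constant that grows almost linearly with the number of agents. Second, we attach weakly coupled paths of auxiliary agents, which act as delay lines and turn an early overshoot into a late error. The second part removes every restriction on the size of the matrices. The hard problems depend on $\epsilon$, and neither their size nor the degree of their graphs is bounded.

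Section~\ref{sec:problem} fixes the problem class, and Section~\ref{sec:updates} describes the updates and the hard problems. Section~\ref{sec:analysis} contains the lower bounds, Section~\ref{sec:upper} the upper bounds, and Section~\ref{sec:conclusion} the conclusion. Proofs are collected in the Appendix.

\emph{Notation:} Norms are Euclidean or spectral. The $j$-th unit vector is $e_j$, the vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. Coordinates are ordered by agent or by type, whichever is convenient. A square matrix $E$ is called \emph{$(r,\Gamma)$-stable} if its eigenvalues lie in $|z|<r$ and $\|(zI-E)^{-1}\|\le\Gamma$ for all complex $z$ with $|z|=r$.

\section{Problem Statement}\label{sec:problem}

The agents $i\in\mathcal V=\{1,\dots,M\}$ solve the QP
\begin{equation}\label{eq:QP}
\min_x\ \tfrac12x\T Hx+\bar c\T x\quad\text{s.t.}\quad Jx=\bar b\quad|\ \lambda
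\end{equation}
with symmetric $H$ and multiplier $\lambda$. Agent $i$ owns a block $x_i$ of variables, the cost $f_i=\frac12x_i\T\sum_jH_{ij}x_j+\bar c_i\T x_i$, and a possibly empty group of constraints $g_i=\sum_jJ_{ij}x_j-\bar b_i=0$ with multiplier $\lambda_i$. Its Lagrangian is $L_i=f_i+\lambda_i\T g_i$. The communication graph is any connected graph in which $i\ne j$ are adjacent whenever $H_{ij}$ or $J_{ij}$ is nonzero. The neighbors of $i$ form the set $\mathcal N_i$.

\begin{assumption}\label{ass:class}
For given $\kappa,\chi>1$, the data satisfy $I\preceq H\preceq\kappa I$ and $\chi^{-1}I\preceq JJ\T\preceq I$, and each block $J_{ii}$ has full row rank.
\end{assumption}

We write $\cQ(\kappa,\chi)$ for the set of these problems, with any number of agents. They satisfy Assumptions 1--4 of \cite{SBDPplus} for all proximal parameters $\rho_i\ge0$. A lower bound on $\cQ(\kappa,\chi)$ therefore also limits what can be proved for the nonlinear programs treated there.

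Let $p_i=(x_i,\lambda_i)$ and $p=(x,\lambda)$. The Karush-Kuhn-Tucker (KKT) matrix
\[
N=\begin{bmatrix}H&J\T\\J&0\end{bmatrix}
\]
is nonsingular and satisfies $\|N\|\le\kappa+1$. We denote the KKT point by $p^*$ and put $\Delta p=p-p^*$. The convergence estimate of \cite[Thm.~1]{SBDPplus} has the form
\begin{equation}\label{eq:estimate}
\|\Delta p^q\|\le C_0C_1^q\|\Delta p^0\|,\qquad q=0,1,\dots,
\end{equation}
for all $p^0$ near $p^*$. We call $C_1$ the rate and $C_0$ the overshoot constant.

\section{Transformed Updates and Hard Problems}\label{sec:updates}

\subsection{The class of updates}

In iteration $q$, agent $i$ computes the primal-dual solution $y_i^q=(s_i^q,\nu_i^q)$ of
\begin{equation}\label{eq:local}
\min_{s_i}\ f_i(x_i^q+s_i,x^q_{\mathcal N_i})+\frac{\rho_i}{2}\|s_i\|^2+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(p^q)\T s_i
\quad\text{s.t.}\quad g_i(x_i^q+s_i,x^q_{\mathcal N_i})=0\quad|\ \nu_i .
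\end{equation}
With $d_i(p_i)=(0,\lambda_i)$, a \emph{transformed update} is a recursion
\begin{equation}\label{eq:update}
p_i^{q+1}=p_i^q+P_i(p^q)\big(y_i^q-d_i(p_i^q)\big),\qquad i\in\mathcal V,
\end{equation}
in which each $P_i$ is a real matrix-valued function that is continuous at $p^*$. These functions may depend on all data of \eqref{eq:QP}. They are stationary, that is, the same in every iteration and for every starting point. Put
\[
\bar N_i=\begin{bmatrix}H_{ii}+\rho_iI&J_{ii}\T\\J_{ii}&0\end{bmatrix},
\]
which is nonsingular. Then $P_i=I$ is SBDP, $P_i=\alpha I$ is damped SBDP, and $P_i=\alpha\blkd(I,-\beta I)\bar N_i$ is SBDP+.

By a \emph{gain} we mean any real matrix that is block diagonal with respect to $p_1,\dots,p_M$.

\begin{lemma}\label{lem:linear}
Let Assumption~\ref{ass:class} hold. For every transformed update, the map $p^0\mapsto p^q$ is differentiable at $p^*$ with Jacobian $E^q$, where
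\begin{equation}\label{eq:E}
E=I-DN,\qquad D=\blkd\big(P_i(p^*)\bar N_i^{-1}\big).
\end{equation}
In particular, \eqref{eq:estimate} implies $\|E^q\|\le C_0C_1^q$. Every gain $D$ arises from constant matrices $P_i$, and then $\Delta p^q=E^q\Delta p^0$ holds exactly.
\end{lemma}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

If $\|E^q\|>\epsilon$, then there are starting points arbitrarily close to $p^*$ with $\|\Delta p^q\|>\epsilon\|\Delta p^0\|$. Accordingly, the quantity in \eqref{eq:main} is defined as
\begin{equation}\label{eq:qstar}
q^*(\epsilon)=\sup_{\cQ(\kappa,\chi)}\ \min\big\{q\ge1:\ \|(I-DN)^q\|\le\epsilon\ \text{for some gain }D\big\}.
\end{equation}
The gain in \eqref{eq:qstar} is chosen after the problem and the accuracy.

\subsection{The case of a common gain}

When all agents use the same block, a small problem already exhibits the product $\kappa\chi$.

\begin{example}\label{ex:common}
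Let four agents own one variable and one constraint each. With an orthogonal matrix $U$ whose entries are $\pm\frac12$, set
\[
H=U\diag(1,1,\kappa,\kappa)U\T,\qquad J=U\diag(1,-1,\chi^{-1/2},\chi^{-1/2})U\T .
\]
Since $J_{ii}=\frac12\chi^{-1/2}$, Assumption~\ref{ass:class} holds. If all blocks of $D$ are equal, then $DN$ splits into $2\times2$ matrices, one for each pair $(h,j)$ of corresponding eigenvalues of $H$ and $J$. Their characteristic polynomials are
\[
\pi_{h,j}(\zeta)=\zeta^2-(ah+a'j)\zeta+dj^2
\]
with common real numbers $a,a',d$. Suppose that $E$ has spectral radius $\theta<1$. Then all roots satisfy $|1-\zeta|\le\theta$, so $d>0$. From $\pi_{1,\pm1}(1)\le\theta^2$ we get $a-|a'|\ge1-\theta^2+d$. Together with $\pi_{\kappa,\chi^{-1/2}}(1-\theta)\ge0$, this gives
\[
1-\theta+\kappa d\le\kappa(a-|a'|)\le a\kappa+a'\chi^{-1/2}\le1-\theta+\frac{d}{\chi(1-\theta)} .
\]
Hence $\theta\ge1-1/(\kappa\chi)$.
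\end{example}

The splitting is lost once the blocks differ, and there are then twice as many parameters as eigenvalues. Moreover, a complex diagonal multiplier can assign any spectrum to a matrix whose principal minors are nonzero \cite{Friedland}. This suggests that eigenvalues alone are the wrong tool for general gains. We bound the norms $\|E^q\|$ instead, using the following two constructions.

\subsection{A chain of clusters}\label{sec:chain}

Let $F_k$ be the symmetric tridiagonal $k\times k$ matrix with diagonal entries $(\kappa+1)/2$ and off-diagonal entries $(\kappa-1)/4$. Then $I\preceq F_k\preceq\kappa I$. Such matrices are familiar from the lower bounds for first-order methods \cite{Nesterov}. Here they will make the \emph{inverse} of the KKT matrix block tridiagonal.

Fix $\tau\in(1,\sqrt\chi)$, an integer $n\ge1$, and a large power of two $m$. Let $U$ be a normalized Hadamard matrix of order $m$, that is, an orthogonal matrix with entries $\pm m^{-1/2}$, whose first column is $v=m^{-1/2}\mathbf 1$. Put
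\[
m_-=\Big\lceil\frac m{1+\tau}\Big\rceil,\qquad m_+=m-1-m_-,\qquad t=\frac{\sqrt\chi+m_+}{m_-},\qquad
K=U\blkd\big(\sqrt\chi,\ I_{m_+},\ -tI_{m_-}\big)U\T .
\]
The \emph{chain QP} has $n+1$ clusters of $m$ agents. Each agent owns one variable and one constraint, the linear terms are arbitrary, and
\begin{equation}\label{eq:chain}
H=I+(F_{n+1}-I)\otimes vv\T,\qquad J=I_{n+1}\otimes K^{-1}.
\end{equation}
The clusters interact only through their averages. The value of $t$ makes the diagonal of $K$ vanish.

\subsection{Delay lines}\label{sec:lines}

Consider a QP in $\cQ(\kappa,\chi)$, called the \emph{core}, with KKT matrix $N_0$. Fix an integer $\bar q\ge1$ and $\delta>0$. A \emph{line} consists of $\bar q$ new agents, each with one variable and no constraint. Their variables form a vector $w\in\mathbb R^{\bar q}$ with cost $\frac12w\T F_{\bar q}w$.

We attach $\bar q$ lines to each scalar coordinate $a$ of the primal-dual vector of the core. If $a$ is a primal coordinate, each of its lines adds $\delta w_1$ times this coordinate to the cost. If $a$ is a multiplier, each of its lines adds $\delta w_1$ to the corresponding constraint. The resulting \emph{$(\bar q,\delta)$-extension} has the KKT matrix
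\begin{equation}\label{eq:extension}
N=\begin{bmatrix}N_0&\delta B\\\delta B\T&I\otimes F_{\bar q}\end{bmatrix},\qquad B=I\otimes\mathbf 1_{\bar q}\T\otimes e_1\T,\qquad BB\T=\bar qI .
\end{equation}
Its gains have the form $D=\blkd(D_0,D_1)$, where $D_0$ is a gain of the core and $D_1$ is diagonal.

\section{Lower Bounds}\label{sec:analysis}

We first treat updates with a moderate overshoot constant and then arbitrary ones. In both cases the critical rate is
\begin{equation}\label{eq:thetalow}
\underline\theta=\underline\theta(\kappa,\chi)=1-\frac{2}{(\kappa-1)\chi+2}.
\end{equation}

\subsection{Rate and overshoot}

A subsystem of a stable system can be unstable in isolation. The next lemma limits this effect when the subsystem acts on the rest through a single channel.

\begin{lemma}\label{lem:compress}
Let $A$ be a real square matrix, let $V$ have orthonormal columns, and put $A_1=V\T AV$. If $\rank(AV-VA_1)\le1$, then for each $k\ge1$ at most $k-1$ singular values of $A_1^k$ exceed $\|A^k\|$.
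\end{lemma}
\begin{proof}See Appendix~\ref{app:compress}.\end{proof}

\begin{lemma}\label{lem:chain}
Let $\kappa,\chi>1$ and $0<r<\underline\theta$. There are $\tau\in(1,\sqrt\chi)$ and $C>0$, depending only on $\kappa,\chi,r$, such that for every $\Gamma\ge2$ some chain QP has the following properties:
\begin{enumerate}
\item[i)] it belongs to $\cQ(\kappa,\chi)$, and $J_{ii}\ge\frac12(1-1/\tau)$ for all $i$;
\item[ii)] its number of agents satisfies $\Gamma\le M\le C\,\Gamma\ln^2\Gamma$;
\item[iii)] there is no gain $D$ for which $I-DN$ is $(r,\Gamma)$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

The proof works with $(I-E)^{-1}=N^{-1}D^{-1}$. Since $K$ has zero diagonal, the trace of this matrix over a cluster depends on the gain through one number $\omega_\ell$, which plays the role of the average inverse dual step size. Stability forces $\omega_\ell$ to be at least about one. The same number, multiplied by $(\kappa-1)\chi/4$, governs the propagation from one cluster to the next. A fast rate is incompatible with so large a propagation factor.

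\begin{theorem}\label{th:overshoot}
Let $\kappa,\chi>1$ and $0<\theta<\underline\theta$. There are a constant $c_0>0$ and QPs in $\cQ(\kappa,\chi)$ with arbitrarily many agents, each owning one variable and one constraint, on which every transformed update that satisfies \eqref{eq:estimate} with $C_1\le\theta$ has
\[
C_0\ge c_0\,M/\ln^2M .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:overshoot}.\end{proof}

\subsection{Arbitrary transformations}

Theorem~\ref{th:overshoot} does not yet bound the iteration count, because an update might amplify the error enormously and cancel it a few steps later. The delay lines exclude this behavior.

\begin{lemma}\label{lem:lines}
Let $\kappa,\chi>1$, $0<\theta<r<1$, and $\bar q\ge1$. There is $\delta_0>0$, and for each $\delta\in(0,\delta_0]$ there is $\Gamma\ge2$, such that the following holds for every core in $\cQ(\kappa,\chi)$. If a gain $D=\blkd(D_0,D_1)$ of the $(\bar q,\delta)$-extension satisfies
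\[
\|(I-DN)^q\|\le\theta^q\quad\text{for some }q\in\{1,\dots,\bar q\},
\]
then $I-D_0N_0$ is $(r,\Gamma)$-stable.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lines}.\end{proof}

An initial error stored in a line reaches the core with strength $\delta$, at a time of our choice. Accuracy at the single time $q$ therefore bounds the whole transient response of the core by $O(1/\delta)$. The feedback through the lines has strength $\delta^2$, which is then too weak to serve the core as a memory. Most of the proof is needed because the gains of the lines are unrestricted as well.

The essential point is that $\Gamma$ does not depend on the core. We may thus fix $\delta$ and $\Gamma$ first and then take the core from Lemma~\ref{lem:chain}. This gives the main result.

\begin{theorem}\label{th:main}
Let $\kappa,\chi>1$, $0<\theta<\underline\theta$, and $\bar q\ge1$. There is a QP in $\cQ(\kappa,\chi)$, with one variable and at most one constraint per agent, such that
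\begin{equation}\label{eq:lower}
\|(I-DN)^q\|>\theta^q\qquad\text{for every gain }D\text{ and all }q=1,\dots,\bar q .
\end{equation}
Consequently, for every transformed update and each such $q$, there are starting points arbitrarily close to $p^*$ with $\|\Delta p^q\|>\theta^q\|\Delta p^0\|$. The entries $J_{ii}$ are bounded below by a positive constant that depends only on $\kappa,\chi,\theta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The last statement shows that the local problems do not degenerate as $\bar q$ grows. Since \eqref{eq:E} does not involve the graph, the bound is also unaffected by adding edges.

\begin{remark}
One starting point serves for all $q\le\bar q$ at the price of a polynomial factor. We use Bang's choice of signs \cite{Bang}. Let $v_q$ be a leading unit right singular vector of $E^q$, let $t_q=1/(q(q+1))$, and choose the signs in $w=\sum_{q\le\bar q}\pm t_qv_q$ to maximize $\|w\|$. Flipping one sign cannot increase the norm, so $|v_q\T w|\ge t_q$. Since $\|w\|\le1$, we obtain $\|E^qw\|>t_q\theta^q\|w\|$ for all $q\le\bar q$.
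\end{remark}

\section{Upper Bounds and the Effect of Augmentation}\label{sec:upper}

\subsection{Near-optimality of SBDP+}

For $\gamma\ge0$, define
\begin{equation}\label{eq:Egamma}
E_\gamma=I-\alpha\begin{bmatrix}H+\gamma J\T J&J\T\\-\beta J&0\end{bmatrix}.
\end{equation}
By Lemma~\ref{lem:linear}, the case $\gamma=0$ is the iteration matrix of SBDP+.

\begin{theorem}\label{th:upper}
Let $\kappa,\chi>1$ and $0\le\gamma\le\chi$, and set
\begin{equation}\label{eq:tuning}
\bar\theta=1-\frac{1+\gamma}{(\kappa+\gamma)(\chi+1)},\qquad
\alpha=\frac{1+\bar\theta}{\kappa+\gamma},\qquad
\alpha\beta=\frac{(1+\gamma)\chi}{\chi+1}.
\end{equation}
For every $\theta\in(\bar\theta,1)$ there is a constant $C_0$, depending only on $\kappa,\chi,\gamma,\theta$, such that $\|E_\gamma^q\|\le C_0\theta^q$ for all $q\ge0$ and all QPs in $\cQ(\kappa,\chi)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

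For $\kappa\ge2$, the step size in \eqref{eq:tuning} lies in the range $\alpha\in(0,1)$ used in \cite{SBDPplus}.

\begin{corollary}\label{cor:complexity}
For all $\kappa,\chi>1$, the bounds \eqref{eq:main} hold. The upper bound is achieved by SBDP+ with the step sizes \eqref{eq:tuning} for $\gamma=0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:complexity}.\end{proof}

The ratio of the two bounds is $2\kappa(\chi+1)/((\kappa-1)\chi)$. It is below $8$ for $\kappa\ge2$ and tends to $2$ as $\kappa,\chi\to\infty$. In the worst case, two scalars computed from $\kappa$ and $\chi$ are thus nearly as good as a separate matrix for every agent, designed with full knowledge of the problem.

\subsection{Changing the messages}

Algorithm 2 of \cite{SBDPplus} spends a further communication step in order to handle indefinite Hessians. By \cite[Lem.~4]{SBDPplus}, its linearization on \eqref{eq:QP} is $E_\gamma$. The same matrix arises if $\frac\gamma2\|g_i\|^2$ is added to each $f_i$ before SBDP+ is applied, which alters the exchanged sensitivities. For $\gamma=\chi$, Theorem~\ref{th:upper} gives
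\[
\bar\theta=1-\frac1{\kappa+\chi}.
\]
The order $\kappa+\chi$ is known from predictor-corrector methods; see the discussion in \cite{Salim}. What Theorem~\ref{th:main} adds is that no transformed update reaches this order when both $\kappa$ and $\chi$ are large. Augmentation therefore has a provable benefit even for positive definite Hessians, where it is not needed for convergence.

\subsection{Summary of the bounds}

Table~\ref{tab:summary} collects the results. The lower bounds hold for every $\epsilon\in(0,1)$, and the upper bounds hold in the limit $\epsilon\to0$. The second row follows from Example~\ref{ex:common} and $1/\ln(1/\theta)\ge\theta/(1-\theta)$.

\begin{table}[ht]
\caption{Worst-case iterations on $\cQ(\kappa,\chi)$, divided by $\ln(1/\epsilon)$.}\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|l|}
\hline
update & bound & value for $\kappa=\chi=100$ & result\\
\hline
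any transformed update & $>(\kappa-1)\chi/2$ & $4950$ & Theorem~\ref{th:main}\\
common gain for all agents & $\ge\kappa\chi-1$ & $9999$ & Example~\ref{ex:common}\\
SBDP+ with \eqref{eq:tuning}, $\gamma=0$ & $\le\kappa(\chi+1)$ & $10100$ & Theorem~\ref{th:upper}\\
augmented SBDP+ with \eqref{eq:tuning}, $\gamma=\chi$ & $\le\kappa+\chi$ & $200$ & Theorem~\ref{th:upper}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

On strongly convex QPs with equality constraints and $\kappa\ge2$, the worst-case complexity of transformed updates has the order $\kappa\chi\ln(1/\epsilon)$ as $\epsilon\to0$, and SBDP+ attains it. A better order requires leaving the class \eqref{eq:update}, for example through different messages, memory, or transformations that vary with the iteration.

Two questions remain open. We do not know whether agent-dependent gains can realize the factor of two between the bounds. We also do not know whether the lower bound persists on graphs of bounded degree, since our proof uses large clusters.

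\appendices

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $L=\sum_iL_i$. Since $\nabla_{x_i}L=\nabla_{x_i}f_i+J_{ii}\T\lambda_i+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j$, the KKT conditions of \eqref{eq:local} read
\[
(H_{ii}+\rho_iI)s_i+J_{ii}\T(\nu_i-\lambda_i^q)=-\nabla_{x_i}L(p^q),\qquad J_{ii}s_i=-g_i(x^q).
\]
The right-hand sides form the $i$-th block of $-N\Delta p^q$. Thus
\[
\Delta p^{q+1}=\Delta p^q-\blkd\big(P_i(p^q)\bar N_i^{-1}\big)N\Delta p^q=E\Delta p^q+o(\|\Delta p^q\|)
\]
by continuity of the $P_i$ at $p^*$. The chain rule at the fixed point gives the Jacobian $E^q$. Letting $p^0\to p^*$ in \eqref{eq:estimate} for fixed $q$ yields $\|E^q\|\le C_0C_1^q$. Finally, the constant choice $\blkd(P_i)=D\blkd(\bar N_i)$ realizes a given gain $D$ without a remainder term. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

Telescoping gives
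\begin{equation}\label{eq:telescope}
A^kV-VA_1^k=\sum_{j=0}^{k-1}A^j(AV-VA_1)A_1^{k-1-j}.
\end{equation}
Multiply by $V\T$ from the left. The term $j=0$ vanishes, and each other term has rank at most one. Hence $A_1^k$ agrees with $V\T A^kV$ on a subspace of codimension at most $k-1$. The claim follows from the min-max characterization of singular values. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We choose the parameters in step 1) and derive a contradiction from $(r,\Gamma)$-stability in steps 2) to 4).

\emph{1) Parameters.} Put
\[
b=\frac{(\kappa-1)\chi}4,\qquad c=\frac1{1-r^2},\qquad R=rc .
\]
The condition $r<\underline\theta$ means $r<2b(1-r)$. Choose $\tau\in(1,\sqrt\chi)$ with $\tau r<2b(1-r)$, that is, $2b(c-R)/\tau>R$. Then choose $\varepsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
\frac{2b}{\tau+\varepsilon}\big(c-(1+2\varepsilon)R\big)>(1+\varepsilon)R .
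\end{equation}

All entries of $U$ have square $1/m$. Hence each of $K$, $K^{-1}$, and $K^2$ has a constant diagonal, equal to its trace divided by $m$. By the choice of $t$, we have $K_{ii}=0$. As $m\to\infty$, we have $m_-/m\to1/(1+\tau)$ and $t\to\tau$, and therefore
\[
J_{ii}=\frac{\tr K^{-1}}m\to1-\frac1\tau,\qquad s:=\frac{\tr K^2+2b}{m}\to\tau .
\]
Choose $m_0$ such that $1\le t\le\sqrt\chi$, $J_{ii}\ge\frac12(1-1/\tau)$, and $0<s\le\tau+\varepsilon$ for all $m\ge m_0$. The eigenvalues of $H$ are $1$ and those of $F_{n+1}$, and the eigenvalues of $JJ\T$ are $\chi^{-1}$, $1$, and $t^{-2}$. Thus i) holds for $m\ge m_0$.

Given $\Gamma\ge2$, let $n=\lceil\ln\Gamma/\ln(1+\varepsilon)\rceil$, and let $m$ be the least power of two with $m\ge\max\{m_0,n\Gamma/\varepsilon\}$. Then $M=(n+1)m$ satisfies ii).

\emph{2) The inverse iteration matrix.} Suppose that $E=I-DN$ is $(r,\Gamma)$-stable. Since $r<1$, the matrix $D$ is invertible. Put $Q=D^{-1}$ and
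\[
W=(I-E)^{-1}-cI=N^{-1}Q-cI .
\]
Then $W=\varphi(E)$ with $\varphi(z)=c(z-r^2)/(1-z)$. On $|z|=r$ we have $|z-r^2|=r|1-z|$, so $|\varphi(z)|=R$. Cauchy's formula for $\varphi^k(E)$ on this circle gives $\|W^k\|\le\Gamma R^k$ for all $k\ge1$. In particular,
\begin{equation}\label{eq:Wbounds}
\|W\|\le\Gamma R,\qquad\|W^n\|\le\big((1+\varepsilon)R\big)^n .
\end{equation}

Using $Kv=\sqrt\chi\,v$, direct multiplication shows that
\[
N^{-1}=\begin{bmatrix}0&I\otimes K\\I\otimes K&-S\end{bmatrix},\qquad
S=(I\otimes K)H(I\otimes K)=I\otimes K^2+\chi(F_{n+1}-I)\otimes vv\T .
\]
Every diagonal entry of $S$ equals $s$. Hence the $2\times2$ diagonal block of $N^{-1}$ that belongs to any agent is $\diag(0,-s)$.

Now group the coordinates by cluster. Let $Q^{(\ell)}$ be the part of $Q$ in cluster $\ell$, and let $u=(0,v)\in\mathbb R^{2m}$ be the unit vector with primal part $0$ and dual part $v$. Then $W$ is block tridiagonal, with
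\begin{equation}\label{eq:offdiag}
W_{\ell\pm1,\ell}=-b\,uu\T Q^{(\ell)} .
\end{equation}
Since $Q$ consists of $2\times2$ agent blocks $Q_i$, we have
\begin{equation}\label{eq:omega}
\omega_\ell:=-u\T Q^{(\ell)}u=-\frac1m\sum_{i\text{ in cluster }\ell}[Q_i]_{22},
\qquad
\tr W_{\ell\ell}=ms\,\omega_\ell-2mc .
\end{equation}

\emph{3) A lower bound on each $\omega_\ell$.} Let $V$ select the coordinates of cluster $\ell$. By \eqref{eq:offdiag}, all rows of $WV-VW_{\ell\ell}$ are multiples of $u\T Q^{(\ell)}$. Lemma~\ref{lem:compress} shows that at most $n-1$ singular values of $W_{\ell\ell}^n$ exceed $\|W^n\|$. None exceeds $\|W\|^n$.

Weyl's inequality \cite[Thm.~3.3.13]{Horn} states that the eigenvalues $\zeta_j$ and singular values $\sigma_j$ of a square matrix satisfy $\sum_j|\zeta_j|^{\varsigma}\le\sum_j\sigma_j^{\varsigma}$ for every $\varsigma>0$. Apply it to $W_{\ell\ell}^n$ with $\varsigma=1/n$. With \eqref{eq:Wbounds} and $n\Gamma\le\varepsilon m$, we obtain
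\[
|\tr W_{\ell\ell}|\le2m(1+\varepsilon)R+(n-1)\Gamma R\le2m(1+2\varepsilon)R .
\]
By \eqref{eq:omega}, it follows that $s\,\omega_\ell\ge2(c-(1+2\varepsilon)R)$. This bound is positive by \eqref{eq:eps}. Since $0<s\le\tau+\varepsilon$, another use of \eqref{eq:eps} gives
\begin{equation}\label{eq:omegabound}
b\,\omega_\ell>(1+\varepsilon)R\qquad\text{for all }\ell .
\end{equation}

\emph{4) Propagation along the chain.} As $W$ is block tridiagonal, the block $(1,n+1)$ of $W^n$ is $W_{12}W_{23}\cdots W_{n,n+1}$. By \eqref{eq:offdiag} and \eqref{eq:omegabound},
\[
\|W^n\|\ge u\T W_{12}\cdots W_{n,n+1}\,u=\prod_{\ell=2}^{n+1}b\,\omega_\ell>\big((1+\varepsilon)R\big)^n .
\]
This contradicts \eqref{eq:Wbounds} and proves iii). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:overshoot}}\label{app:overshoot}

Fix $r\in(\theta,\underline\theta)$ and take the QPs of Lemma~\ref{lem:chain} for $\Gamma\to\infty$. If \eqref{eq:estimate} holds with $C_1\le\theta$, then Lemma~\ref{lem:linear} and the series $(zI-E)^{-1}=\sum_{k\ge0}z^{-k-1}E^k$ show that $E$ is $(r,C_0/(r-\theta))$-stable. Property iii) gives $C_0>(r-\theta)\Gamma$, and property ii) gives $\Gamma\ge M/(C\ln^2M)$. \hfill$\blacksquare$

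\section{Proof of Lemma~\ref{lem:lines}}\label{app:lines}

Write $E=I-DN$, $E_{\mathrm c}=I-D_0N_0$, and $F=F_{\bar q}$. The hypothesis implies that the spectral radius of $E$ is at most $\theta$, so $D$ is invertible. Let $D_{a,k}$ be the diagonal gain of the $k$-th line at the core coordinate $a$, and put $E_{a,k}=I-D_{a,k}F$. This matrix is similar to the symmetric matrix
\[
\tilde E_{a,k}=I-F^{1/2}D_{a,k}F^{1/2}.
\]

\emph{1) Each coordinate has a line with moderate gains.} Fix $a$ and apply Lemma~\ref{lem:compress} to $E$, with $V$ selecting the $\bar q$ lines at $a$. These lines enter \eqref{eq:extension} only through row $a$ of $B$, so the rank condition holds. Moreover, $V\T EV=\blkd_k(E_{a,k})$. Hence at most $q-1<\bar q$ of the lines have $\|E_{a,k}^q\|>\theta^q$. After relabeling, $\|E_{a,1}^q\|\le\theta^q$.

The eigenvalues of $\tilde E_{a,1}$ then lie in $[-\theta,\theta]$, which means
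\[
(1-\theta)F^{-1}\preceq D_{a,1}\preceq(1+\theta)F^{-1}.
\]
So the diagonal entries of $D_{a,1}$ lie in $[(1-\theta)/\kappa,\,2]$.

For any diagonal gain with entries in this interval, $E_{a,1}$ is tridiagonal with nonzero superdiagonal entries. The observability matrix $O_a$, with rows $e_1\T E_{a,1}^j$ for $j=0,\dots,\bar q-1$, is then lower triangular with nonzero diagonal. By compactness, there is $c_1\ge1$, depending only on $\kappa,\theta,\bar q$, such that $\|O_a^{-1}\|\le c_1$.

\emph{2) The response of the core is bounded.} Let $V_0$ select the core, and now let $V$ select the lines $(a,1)$ for all $a$ simultaneously. With $\hat E=\blkd_a(E_{a,1})$, we have
\[
EV-V\hat E=-\delta V_0D_0(I\otimes e_1\T).
\]
The identity \eqref{eq:telescope}, which needs no rank condition, gives
\[
E^qV-V\hat E^q=-\delta\sum_{j=0}^{q-1}E^jV_0D_0(I\otimes e_1\T)\hat E^{q-1-j}.
\]
The left-hand side has norm at most $2\theta^q$.

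Fix $l\in\{0,\dots,q-1\}$ and put $X=\blkd_a(O_a^{-1}e_{q-l})$. Then $\|X\|\le c_1$, and $(I\otimes e_1\T)\hat E^{q-1-j}X$ equals $I$ for $j=l$ and $0$ for the other $j$. Multiplying by $X$ from the right yields
\[
\|E^lV_0D_0\|\le2c_1\theta^q/\delta\le2c_1\theta^l/\delta .
\]
Since $\|E^q\|\le\theta^q$, the bound $2c_1\theta^l/\delta$ extends to all $l\ge0$. Summing the resolvent series, we find that $Z(z):=V_0\T(zI-E)^{-1}V_0D_0$ satisfies
\begin{equation}\label{eq:Z}
\|Z(z)\|\le\frac{2c_1}{\delta(|z|-\theta)},\qquad|z|>\theta .
\end{equation}

\emph{3) A criterion for disconnecting lines.} Consider
\[
Y(z)=D^{-1}(zI-E)=(z-1)D^{-1}+N .
\]
Denote its diagonal blocks for the core and the lines by $Y_0$ and $Y_{a,k}$. The core block of $Y^{-1}$ is $Z$. The Schur complement formula gives the identity of rational functions
\begin{equation}\label{eq:schur}
Z^{-1}=Y_0-\delta^2\Sigma,\qquad\Sigma=\diag_a(\Sigma_a),\qquad\Sigma_a=\sum_{k=1}^{\bar q}e_1\T Y_{a,k}^{-1}e_1 .
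\end{equation}
Here
\[
Y_{a,k}^{-1}=F^{-1/2}(zI-\tilde E_{a,k})^{-1}(I-\tilde E_{a,k})F^{-1/2}.
\]
We have $F\succeq I$, the matrix $\tilde E_{a,k}$ is symmetric, and $|1-\xi|/|z-\xi|\le1+2/|z-\xi|$ for $|z|\le1$. Hence
\begin{equation}\label{eq:Sigma}
|\Sigma_a(z)|\le\bar q\Big(1+\frac2{\operatorname{dist}(z,\Xi_a)}\Big),\qquad|z|\le1,\quad z\notin\Xi_a,
\end{equation}
where $\Xi_a$ is the set of eigenvalues of $E_{a,1},\dots,E_{a,\bar q}$. This estimate holds however large the gains of the lines are.

For a set $\mathcal S$ of core coordinates, let $E_{\mathcal S}$ be the iteration matrix obtained by setting the rows $a\in\mathcal S$ of $B$ to zero in both off-diagonal blocks of \eqref{eq:extension}. Let $\Sigma_{\mathcal S}$ retain the entries $a\in\mathcal S$ of $\Sigma$ and be zero otherwise. This change leaves the $Y_{a,k}$ as they are and turns the Schur complement into $Z^{-1}+\delta^2\Sigma_{\mathcal S}$. Therefore
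\begin{equation}\label{eq:det}
\frac{\det(zI-E_{\mathcal S})}{\det(zI-E)}=\det\big(I+\delta^2Z(z)\Sigma_{\mathcal S}(z)\big).
\end{equation}

Suppose that, on a circle $|z|=\varrho>\theta$, the function $\Sigma_{\mathcal S}$ has no pole and
\begin{equation}\label{eq:smallgain}
\delta^2\|Z(z)\|\,\|\Sigma_{\mathcal S}(z)\|\le\tfrac12 .
\end{equation}
Then $\det(I+t\delta^2Z\Sigma_{\mathcal S})$ has no zero on this circle for $0\le t\le1$, so \eqref{eq:det} has winding number zero. All eigenvalues of $E$ lie inside the circle. By the argument principle, so do all eigenvalues of $E_{\mathcal S}$.

\emph{4) All lines are stable.} Set
\[
\mu=\frac{r-\theta}3,\qquad c_2=\bar q\Big(1+\frac{4(\bar q^2+1)}\mu\Big),\qquad\delta_0=\frac\mu{4c_1c_2},
\]
and let $\delta\le\delta_0$. By \eqref{eq:Z}, condition \eqref{eq:smallgain} holds whenever $\varrho\ge\theta+\mu$ and $\|\Sigma_{\mathcal S}\|\le c_2$ on the circle.

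Fix $a$. The set $\Xi_a$ has at most $\bar q^2$ elements, and their moduli cut $[\theta+\mu,\theta+2\mu]$ into at most $\bar q^2+1$ intervals. Let $\varrho$ be the midpoint of a longest one. The circle $|z|=\varrho$ has distance at least $\mu/(2\bar q^2+2)$ from $\Xi_a$, so $|\Sigma_a|\le c_2$ on it by \eqref{eq:Sigma}. Step 3) thus applies to $\mathcal S=\{a\}$.

The matrices $E_{a,k}$ are decoupled blocks of $E_{\{a\}}$. We conclude that $\Xi_a$ lies in $|z|<\theta+2\mu=r-\mu$. This holds for every $a$.

\emph{5) The core is stable.} By step 4) and \eqref{eq:Sigma}, we have $\|\Sigma\|\le\bar q(1+2/\mu)\le c_2$ on $|z|=r$. Apply step 3) with $\varrho=r$ and with $\mathcal S$ the set of all core coordinates. It shows that the eigenvalues of $E_{\mathrm c}$ lie in $|z|<r$.

On $|z|=r$, equations \eqref{eq:Z}, \eqref{eq:schur}, and \eqref{eq:smallgain} give
\[
\|Y_0^{-1}\|=\|(I+\delta^2Z\Sigma)^{-1}Z\|\le\frac{4c_1}{\delta\mu}.
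\]
Finally,
\[
(zI-E_{\mathrm c})^{-1}=Y_0^{-1}D_0^{-1}=\frac{I-Y_0^{-1}N_0}{z-1}.
\]
Thus $E_{\mathrm c}$ is $(r,\Gamma)$-stable with
\[
\Gamma=\frac1{1-r}\Big(1+\frac{4c_1(\kappa+1)}{\delta\mu}\Big)\ge2 .
\]
Neither $\delta_0$ nor $\Gamma$ depends on the core or on $q$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The extension changes the spectral bounds slightly, so we leave some room and rescale at the end. Choose $\kappa'\in(1,\kappa)$ and numbers $\theta',r$, all depending only on $\kappa,\chi,\theta$, such that
\[
\theta<\theta'<r<\underline\theta(\kappa',\chi).
\]
Both constructions are carried out with $\kappa'$ in place of $\kappa$. Let $\delta_0$ be given by Lemma~\ref{lem:lines} for $\kappa',\theta',r,\bar q$. For $\delta\sqrt{\bar q}<1$, define
\[
a_x=(1-\delta\sqrt{\bar q})^{-1/2},\qquad a_\lambda=a_x^{-1}(1+\delta^2\bar q)^{-1/2}.
\]
Then $a_\lambda<1<a_x$, and both tend to one as $\delta\to0$. Fix $\delta\le\delta_0$ so small that
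\[
\delta\sqrt{\bar q}<1,\qquad a_x^2(\kappa'+\delta\sqrt{\bar q})\le\kappa,\qquad a_x/a_\lambda\le\theta'/\theta .
\]

Let $\Gamma$ be the constant of Lemma~\ref{lem:lines} for this $\delta$. As the core, take the QP of Lemma~\ref{lem:chain} for $\kappa',\chi,r,\Gamma$. Let $N$ be the KKT matrix of its $(\bar q,\delta)$-extension. The two lemmas together give
\begin{equation}\label{eq:unscaled}
\|(I-DN)^q\|>(\theta')^q\qquad\text{for every gain }D\text{ and }1\le q\le\bar q .
\end{equation}

Since $BB\T=\bar qI$, the Hessian of the extension has its eigenvalues in $[1-\delta\sqrt{\bar q},\ \kappa'+\delta\sqrt{\bar q}]$. Its matrix $JJ\T$ is that of the core plus $\delta^2\bar qI$. Multiply the Hessian by $a_x^2$ and the constraints by $a_xa_\lambda$. The resulting QP belongs to $\cQ(\kappa,\chi)$. As $a_xa_\lambda\ge1/\sqrt2$, its entries $J_{ii}$ are at least $(1-1/\tau)/(2\sqrt2)$, where $\tau$ does not depend on $\bar q$.

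The KKT matrix of this QP is $\Lambda N\Lambda$, where the diagonal matrix $\Lambda$ equals $a_x$ on primal and $a_\lambda$ on dual coordinates. For any gain $D$, the matrix $\Lambda D\Lambda$ is also a gain, and
\[
\Lambda(I-D\Lambda N\Lambda)\Lambda^{-1}=I-(\Lambda D\Lambda)N .
\]
By \eqref{eq:unscaled},
\[
\|(I-D\Lambda N\Lambda)^q\|>\frac{a_\lambda}{a_x}(\theta')^q\ge\theta^q,\qquad1\le q\le\bar q .
\]
This is \eqref{eq:lower}. The statement on starting points follows from Lemma~\ref{lem:linear}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Write $\eta=\alpha\beta$ and $H_\gamma=H+\gamma J\T J$, so that $I\preceq H_\gamma\preceq(\kappa+\gamma)I$. The choice \eqref{eq:tuning} satisfies
\begin{equation}\label{eq:relations}
\frac{\eta}{(\kappa+\gamma)\chi}=1-\bar\theta\le\alpha,\qquad\eta\ge\gamma,\qquad\alpha(1+\gamma-\eta)=1-\bar\theta^2 .
\end{equation}
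Fix $z$ with $|z|>\bar\theta$ and put $\zeta=1-z$. We show that
\[
zI-E_\gamma=\begin{bmatrix}\alpha H_\gamma-\zeta I&\alpha J\T\\-\eta J&-\zeta I\end{bmatrix}
\]
has an inverse that is bounded uniformly over $\cQ(\kappa,\chi)$. All four blocks are uniformly bounded. It therefore suffices to bound the inverses of one diagonal block and of its Schur complement.

\emph{1) $z$ is real and positive.} Then $\zeta<1-\bar\theta\le\alpha$, so $\alpha H_\gamma-\zeta I\succeq(\alpha-\zeta)I\succ0$. The Schur complement of this block is
\[
-\zeta I+\alpha\eta J(\alpha H_\gamma-\zeta I)^{-1}J\T .
\]
It is at least $-\zeta I$ if $\zeta<0$. By \eqref{eq:relations}, it is at least $(1-\bar\theta-\zeta)I$ if $\zeta\ge0$. Both bounds are positive.

\emph{2) All other $z$.} Then $\zeta\ne0$, and the Schur complement of $-\zeta I$ is $-\zeta^{-1}\Psi$ with
\[
\Psi=\zeta^2I-\alpha\zeta H_\gamma+\alpha\eta J\T J .
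\]
On a complex unit vector, the quadratic form of $\Psi$ takes a value
\[
\psi_{h,s}(\zeta)=\zeta^2-\alpha(h+\gamma s)\zeta+\alpha\eta s,\qquad h\in[1,\kappa],\quad s\in[0,1].
\]
If $z$ is real, then $\zeta>1+\bar\theta=\alpha(\kappa+\gamma)$, so $\psi_{h,s}(\zeta)>0$. If $z$ is not real and $\psi_{h,s}(\zeta)=0$, then the roots of $\psi_{h,s}$ are $\zeta$ and its conjugate. By \eqref{eq:relations}, this implies
\[
|z|^2=\psi_{h,s}(1)=1-\alpha\big(h-(\eta-\gamma)s\big)\le\bar\theta^2,
\]
a contradiction. Hence $|\psi_{h,s}(\zeta)|$ has a positive minimum over the compact set of pairs $(h,s)$. The reciprocal of this minimum bounds $\|\Psi^{-1}\|$.

Thus $E_\gamma$ has no eigenvalue in $|z|>\bar\theta$, and at each such $z$ its resolvent has a bound $\Gamma(z)$ that is independent of the QP. By the Neumann series, $2\Gamma(z)$ is a bound on the open disk of radius $1/(2\Gamma(z))$ around $z$. Finitely many of these disks cover the circle $|z|=\theta$. Cauchy's formula for $E_\gamma^q$ on this circle proves the theorem. \hfill$\blacksquare$

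\section{Proof of Corollary~\ref{cor:complexity}}\label{app:complexity}

Let $k=(\kappa-1)\chi/2$ and $\theta=e^{-1/k}$. Then $\theta<(1+1/k)^{-1}=\underline\theta$. Apply Theorem~\ref{th:main} with $\bar q=\lceil k\ln(1/\epsilon)\rceil$. For every gain and every integer $1\le q\le k\ln(1/\epsilon)$, we get $\|E^q\|>\theta^q\ge\epsilon$. Hence $q^*(\epsilon)>k\ln(1/\epsilon)$.

For the upper bound, Theorem~\ref{th:upper} with $\gamma=0$ gives
\[
q^*(\epsilon)\le\Big\lceil\frac{\ln(C_0/\epsilon)}{\ln(1/\theta)}\Big\rceil\qquad\text{for every }\theta\in(\bar\theta,1).
\]
Divide by $\ln(1/\epsilon)$, let $\epsilon\to0$, and then let $\theta\to\bar\theta$. The claim follows from $1/\ln(1/\bar\theta)\le1/(1-\bar\theta)=\kappa(\chi+1)$. \hfill$\blacksquare$

\end{document}
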